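# Undecidable Reachability for a Two-Piece Planar Map and a 4-Dimensional Hypercycle with One Inner Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-linear system moves with a constant velocity in each region of a polyhedral partition. A hypercycle of such a system is a loop of regions that contains inner cycles, each passed a varying number of times. We show that in dimension four a single inner cycle already makes reachability undecidable. We give an explicit system, with nonzero velocity in thirteen bounded regions, in which every trajectory either comes to rest or ends in one and the same hypercycle of this kind. The main step is to prove that point-to-point reachability over the rationals is undecidable for the fixed planar map that sends $(x,z)$ to $(2x,4z)$ if $x<1/2$ and to $(2x+z-1,z/2)$ otherwise. Two pieces is the least number for which this is possible.

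## 1 Introduction

A hybrid system combines continuous motion with discrete switching. Its safety depends on which states can be reached, and simulation alone cannot show that a state is never reached. Exact verification methods therefore look for repetition in the switching sequence and try to compute the effect of all repetitions at once.

We consider *multi-linear systems*, also known as piecewise constant derivative systems. In the plane their switching sequences are ultimately periodic, and reachability is decidable [12]. From dimension three on they simulate Turing machines [2]. In that simulation the control graph of the machine is built into the partition, so a complicated machine yields complicated switching.

Tveretina and Funke [14] proposed to restrict the switching. They introduced *hypercycles*, which are loops made of cycles and connecting paths, and gave a reachability algorithm for 3-dimensional systems that satisfy a collinearity condition. Their second benchmark has the simplest shape that a hypercycle can have: one inner cycle and one path leading back to it. We ask whether this shape alone makes reachability decidable. It seems to leave no room for a program, since a trajectory only ever chooses between two tours.

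The question leads to piecewise affine maps with two pieces. With one piece, point-to-point reachability is decidable in every dimension [10]. With many pieces it is undecidable in the plane [11, 13]. Undecidability with two pieces is known at the cost of more dimensions. Bell and Potapov [3] proved it for set-to-point reachability in dimension 12. Ben-Amram, Genaim and Masud [4] proved it for the termination of loops with two affine paths, using additional variables to hold the control state. The survey [5, Section 3.3] lists two paths and two variables as separate undecidable restrictions, and we know of no earlier result for planar maps with two pieces. For two pieces on the line, reachability is decidable if the map is injective [9].

*Contribution.* We prove that point-to-point reachability is undecidable for the map

$$
F(x,z)=\begin{cases}(2x,\;4z)&\text{if }x<1/2,\\ (2x+z-1,\;z/2)&\text{if }x\ge 1/2.\end{cases}
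$$

The map and the target are fixed, and the only input is a rational initial point (Theorem 3.6). The program is stored in the digits of $z$.

We then realize $F$ by an explicit 4-dimensional multi-linear system. Every trajectory of it that does not come to rest ends in the same hypercycle with one inner cycle. Reachability of a fixed point is undecidable, and so is the question whether the hypercycle is ever left (Theorem 4.2). We do not settle the case of one inner cycle in dimension three.

Several ingredients are familiar. Computation by a rule that only counts active neighbours appears in totalistic cellular automata [1], and related dynamics arise for a single threshold element with memory [7]. We keep signals apart by the usual Sidon-type spacing. Slanted boundaries perform affine maps as in [2], and we record the history to make a computation injective, as in [6]. The new part is an exact simulation of a counting rule, with unbounded memory, by the two pieces of $F$.

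## 2 Multi-Linear Systems

A *polyhedron* is a subset of $\mathbb R^n$ defined by finitely many strict or non-strict linear inequalities with rational coefficients. As in [2, 14], it need not have full dimension.

**Definition 2.1 (Multi-linear system).** A multi-linear system consists of a partition of $\mathbb R^n$ into finitely many polyhedra and a rational vector for each of them. A *trajectory* is a continuous piecewise linear curve whose right derivative is always the vector of the polyhedron containing the current point.

There is at most one trajectory from each point. A trajectory *comes to rest* if it enters a polyhedron with vector zero.

The *signature* of a trajectory lists the faces through which it passes from one polyhedron to the next. Only faces of the polyhedra count, not their extensions to whole hyperplanes. In our system each polyhedron with nonzero vector has a single entry face, so we write signatures as sequences of polyhedra.

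A finite sequence is *simple* if no nonempty part of it occurs twice in a row. We write $\sigma^\star$ for two or more copies of $\sigma$.

**Definition 2.2 (Hypercycle [14]).** A trajectory is a hypercycle with $m$ inner cycles if its signature has the form
$$(\sigma_1'\,\sigma_1^\star\cdots\sigma_m'\,\sigma_m^\star)^\star$$
with all $\sigma_i,\sigma_i'$ simple, and with $\sigma_1'$ nonempty if $m=1$. The number of copies of $\sigma_i$ may change from round to round.

**Definition 2.3 (Reachability).** A point $p'$ is reachable from $p$ in a multi-linear system if it lies on the trajectory from $p$. It is reachable under a map $F$ if $F^i(p)=p'$ for some $i\ge0$.

We call a set *complete* if it is recursively enumerable and every recursively enumerable set many-one reduces to it. Throughout the paper, $\delta=2^{-24}$.

## 3 Reachability for a Planar Map with Two Pieces

We view the binary digits of $x$ as a queue. Each step of $F$ removes the leading digit. If that digit is 1, the step also adds $z$. When $z$ is tiny, this changes only digits far from the front. So the size of $z$ determines the length of the queue, and the digits of $z$ determine what is written at its rear.

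### 3.1 Words and Blocks

Let $F_0(x,z)=(2x,4z)$ and $F_1(x,z)=(2x+z-1,z/2)$. For a binary word $u=u_1\cdots u_r$, let $F_u=F_{u_r}\circ\dots\circ F_{u_1}$. Let $h(u)$ be twice the number of ones in $u$ minus the number of zeros, and put

$$
v(u)=\sum_i u_i2^{-i},\qquad \varphi(u)=\sum_i u_i\,2^{-1-h(u_1\cdots u_{i-1})}.
$$

Then

$$
v(uu')=v(u)+2^{-|u|}v(u'),\qquad \varphi(uu')=\varphi(u)+2^{-h(u)}\varphi(u'), \tag{1}
$$

and induction on the length gives

$$
F_u(x,z)=\Big(2^{|u|}\big(x-v(u)+\varphi(u)z\big),\;2^{|u|-h(u)}z\Big). \tag{2}
$$

While $u$ is read, the front of the queue advances by $|u|$ places and the rear by $h(u)$ places. The number $\varphi(u)$ describes what is written.

We write $u\sim u'$ if $h(u)=h(u')$ and $\varphi(u)=\varphi(u')$. By (1), this relation is compatible with concatenation. For example,

$$
01\sim 10010, \tag{3}
$$

since both words have $h=1$ and $\varphi=1$.

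Let $[u]=2^{|u|}v(u)$ be the integer with binary digits $u$. We use four words with $h=3$.

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $X_j$ | 100011 | 101010 | 110001 | 111000 |
| $[X_j]$ | 35 | 42 | 49 | 56 |
| $\varphi(X_j)$ | 7/4 | 7/8 | 7/8 | 21/32 |

Define
$$W_j=10010\;1^{20}\;X_j\;00000\;X_{3-j}\qquad(0\le j\le3).$$
Each $W_j$ has 28 ones and 14 zeros, so $|W_j|=h(W_j)=42$. Put $W=W_0$ and $t=2^{-42}$.

The queue will consist mostly of copies of $W$. The next lemma describes the effect of adding multiples of a suitable unit to this background. One or two units are read without leaving a trace. Three units change what is written. Two further amounts lengthen and shorten the queue.

**Lemma 3.1.** *There are positive integers $q$ and $\mu<k$, distinct integers $\alpha,\beta>3$, and words $B_j$ of length $42k$ for $j\in Y=\{0,1,2,3,\alpha,\beta\}$, called blocks, with the following properties. Here $\tau=t^k$.*

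1. *$B_0=W^k$, and $v(B_j)=v(B_0)+jq\tau$ for all $j\in Y$.*
2. *$B_1\sim B_2\sim B_0$, $\;B_\alpha\sim W^{k+\mu}$ and $B_\beta\sim W^{k-\mu}$.*
3. *$h(B_3)=h(B_0)$, and $\gamma=\varphi(B_3)-\varphi(B_0)$ is positive.*
4. *Every block contains both letters, and $B_\beta$ contains $1^{27}$. No concatenation of copies of $W$ and blocks other than $B_\beta$ contains $1^{24}$.*

**Proof.** We have $[W_j]=[W]+jq$ with the odd number $q=7(2^{11}-1)$. By (1),
$$\varphi(X_j\,00000\,X_{3-j})=\varphi(X_j)+4\varphi(X_{3-j}).$$
This is $35/8$ for $j=0,1,2$ and $245/32$ for $j=3$. Hence $W_1\sim W_2\sim W$ and $\varphi(W_3)>\varphi(W)$.

Let $W^-$ be $W$ with its prefix $10010$ replaced by $01$. It has length 39, and $W^-\sim W$ by (3).

The word $W$ has a run of 21 ones followed by $0001$. Replace the first occurrence of $01$ after this run by $10010$, and do so 14 times in all. Call the result $W^+$. It has length 84, and $W^+\sim W$. Each replacement removes one of the zeros that directly follow the run. When the last of them is removed, the run gains a one and is followed by $001$. The run therefore grows at replacements $3,5,7,9,11,13$, and $W^+$ contains $1^{27}$.

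Put $G=W_1(W^-)^{14}$ and $S=W_1W^+$. Then
$$|G|=|W^{14}|,\quad G\sim W^{15},\qquad |S|=|W^3|,\quad S\sim W^2 .$$
Let $\mu=q!$ and $k=14\mu$. For $(U,a)=(G,14)$ and for $(U,a)=(S,3)$,
$$[U^\mu]-[W^{a\mu}]=\big([U]-[W^a]\big)\sum_{i=0}^{\mu-1}2^{42ai}.$$
The first factor is positive because $U$ begins with $W_1$. Modulo $q$, the terms of the sum are periodic with a period dividing $(q-1)!$. The sum thus consists of $q$ congruent parts and is divisible by $q$.

It follows that $[G^\mu]=[W^k]+\alpha q$ and $[W^{11\mu}S^\mu]=[W^k]+\beta q$ for positive integers $\alpha,\beta$. Define
$$B_j=W^{k-1}W_j\quad(0\le j\le 3),\qquad B_\alpha=G^\mu,\qquad B_\beta=W^{11\mu}S^\mu .$$
The last two words differ in $h$ from each other and from the first four. So $\alpha\ne\beta$ and $\alpha,\beta>3$. Properties 1–3 follow.

Each of $W_0,\dots,W_3,W^-$ has at most 23 consecutive ones, begins with at most one 1, and ends with at most two. This gives the last part of property 4, and the other parts are clear. ∎

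### 3.2 One Pass through the Queue

We describe a sequence of blocks by a polynomial $y=\sum_j y_jT^j$.

**Definition 3.2 (Admissible polynomial).** A polynomial $y$ is admissible if

- all its coefficients belong to $Y$,
- at most one coefficient belongs to $\{\alpha,\beta\}$, and
- such a coefficient, if present, has a smaller index than every coefficient equal to 3.

We put $e(y)=1$ if $\alpha$ occurs, $e(y)=-1$ if $\beta$ occurs, and $e(y)=0$ otherwise. We also put
$$\widehat y=\sum_{j:\;y_j=3}T^j .$$

Fix a nonzero Laurent polynomial $C(T)$ with nonnegative integer coefficients. It will be the program. We show that $F$ carries out the counting rule $y\mapsto C\widehat y$.

For admissible $y$, let $\omega(y)$ be the infinite word $B_{y_0}B_{y_1}B_{y_2}\cdots$. It ends in $W^\infty$. The series for $v$ and $\varphi$ converge to rational numbers on all words that end in $W^\infty$, and (1) remains valid. Put $v_*=v(W^\infty)$ and $\varphi_*=\varphi(W^\infty)$. By Lemma 3.1,

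$$
v(\omega(y))=v_*+q\tau\,y(\tau),\qquad \varphi(\omega(y))=\varphi_*+\gamma\,t^{e(y)\mu}\,\widehat y(\tau). \tag{4}
$$

To see the second identity, note that replacing every $B_3$ by $B_0$ gives a word with $\varphi=\varphi_*$. A block $B_3$ with index $j$ is preceded by a word with $h=42(kj+e(y)\mu)$, so it adds $\gamma t^{e(y)\mu}\tau^j$.

Let $c=q\tau C(\tau)/\gamma>0$. We encode $y$, together with a queue length $L\in\mathbb N$, by the rational point
$$p(y,L)=\big(v(\omega(y))-\varphi_*\,c\,t^L,\;\;c\,t^L\big).$$

**Lemma 3.3.** *There are constants $K\ge1$ and $L_{\min}$ with the following property. Suppose that $y$ and $y'=C\widehat y$ are admissible, that $L\ge L_{\min}$, and that $L'=L+e(y)\mu$ is at least $k(1+\deg y)$. Then*
$$F^{42L'}\big(p(y,L)\big)=p(y',L').$$
*Moreover, the following holds for the points $(x,z)=F^i(p(y,L))$ with $0\le i<42L'$.*

1. *All of them satisfy $0<x<1$ and $0<z\le Kct^L<\delta$.*
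2. *If $\beta$ occurs in neither $y$ nor $y'$, all of them satisfy $x<1-\delta$.*
3. *If $\beta$ occurs in $y$, one of them satisfies $x\ge1-\delta$.*

**Proof.** Write $e=e(y)$ and $(x_0,z_0)=p(y,L)$. Let $\Omega$ be the prefix of $\omega(y)$ of length $42L'$. By the assumption on $L'$, we have $\omega(y)=\Omega W^\infty$ and $h(\Omega)=42(L'+e\mu)$.

We first compute $(x',z')=F_\Omega(x_0,z_0)$. By (2), $z'=t^{e\mu}z_0=ct^{L'}$. By (1),
$$v(\Omega)=v(\omega(y))-t^{L'}v_*,\qquad \varphi(\Omega)=\varphi(\omega(y))-t^{L'+e\mu}\varphi_* .$$
Substituting into (2) and using (4), we obtain
$$x'=v_*+\gamma c\,\widehat y(\tau)-\varphi_*z'=v_*+q\tau\,y'(\tau)-\varphi_*z'=v(\omega(y'))-\varphi_*z'.$$
Thus $F_\Omega(p(y,L))=p(y',L')$.

It remains to show that $F$ really selects the pieces listed in $\Omega$. Write $\Omega=uu'$ with $u'$ nonempty, and put $(x_u,z_u)=F_u(x_0,z_0)$. Solving $F_{u'}(x_u,z_u)=(x',z')$ for $x_u$ gives

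$$
x_u=v\big(u'\omega(y')\big)-\varphi(u'W^\infty)\,z_u. \tag{5}
$$

There is a constant $K\ge 1$, depending only on the blocks, such that
$$0<z_u\le Kz_0,\qquad 0<\varphi(u'W^\infty)\le K .$$
For the first bound, note that $u$ consists of whole blocks and a prefix of a block. All but at most one of the whole blocks have $h$ equal to their length, so $|u|-h(u)$ is bounded. For the second bound, $u'W^\infty$ is a suffix of a block followed by whole blocks. These all have $h>0$, so (1) bounds $\varphi$ by a geometric series.

The word $u'\omega(y')$ is a suffix of a concatenation of blocks and copies of $W$. Its runs of equal letters are therefore shorter than $84k$. Let $b$ be its first letter and $\eta=2^{-84k-1}$. Then
$$\frac b2+\eta\;\le\; v\big(u'\omega(y')\big)\;\le\;\frac{b+1}2-\eta .$$
Choose $L_{\min}$ so that $K^2ct^{L_{\min}}<\eta$. The term subtracted in (5) then lies in $(0,\eta)$, and so $b/2<x_u<(b+1)/2$. Hence $F$ agrees with $F_b$ at $(x_u,z_u)$. By induction on $|u|$, the orbit follows $\Omega$. Statement 1 also follows, since $\eta<2^{-27}$.

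In the situation of statement 2, the word $u'\omega(y')$ does not contain $1^{24}$. Its value $v$ is at most $1-\delta$, and (5) gives $x_u<1-\delta$. In the situation of statement 3, choose $u'$ to begin with $1^{27}$. Then $x_u>1-2^{-27}-\eta>1-\delta$. ∎

### 3.3 Programming the Counting Rule

The rule $y\mapsto C\widehat y$ treats all positions alike, whereas a program needs gates with different connections. We put the connections of all gates into $C$. An active gate then also sends signals along connections meant for other gates. The next lemma shows that at most two such stray signals meet, so they never reach the value 3.

Consider a directed graph on the vertices $1,\dots,r$, without loops or parallel edges. Let each edge $a\to b$ carry a *shift* $d_{ab}\in\{-1,0,1\}$. A *node* is a pair $(a,i)$ of a vertex and an integer. For each edge $a\to b$, the node $(a,i)$ *feeds* the node $(b,i+d_{ab})$. Put $Q=4^{r+1}$ and

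$$
\pi(a,i)=Q(i+1)+4^a,\qquad C(T)=\sum_{a\to b}T^{\,Qd_{ab}+4^b-4^a}. \tag{6}
$$

Distinct nodes have distinct positions $\pi$. For a finite set $N$ of nodes, let $\chi_N=\sum_{\nu\in N}T^{\pi(\nu)}$.

**Lemma 3.4.** *Suppose that $1\le i\le\ell$ for all $(a,i)\in N$. Then $C\chi_N$ is a polynomial of degree less than $Q(\ell+3)$. If a node $\nu$ is fed by exactly $j\ge1$ nodes of $N$, the coefficient of $T^{\pi(\nu)}$ is $j$. All other coefficients are at most 2.*

**Proof.** Each node $(a',i)\in N$ and each edge $a\to b$ contribute one term, with exponent
$$Q(i+1+d_{ab})+4^{a'}+4^b-4^a .$$
This number lies strictly between $0$ and $Q(\ell+3)$. If $a'=a$, it is the position of the node fed along this edge. If $a'\neq a$, call the term *stray*.

Suppose that a stray term has the same exponent as the term given by $(a_1',i_1)$ and $a_1\to b_1$. Then
$$4^{a'}+4^b+4^{a_1}\equiv4^{a_1'}+4^{b_1}+4^a\pmod Q .$$
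Both sides lie between $0$ and $Q$, and neither sum has a carry in base 4. So the multisets $\{a',b,a_1\}$ and $\{a_1',b_1,a\}$ are equal. Since $a$ differs from $a'$ and $b$, we get $a_1=a$, and $(a_1',b_1)$ is $(a',b)$ or $(b,a')$.

In both cases the second term is stray too. Each case determines the edge, and then the exponent determines $i_1$. Thus the exponent of a stray term is shared by at most two terms in all, and these are stray. The lemma follows. ∎

We now fix a deterministic Turing machine $M$ with a complete halting set. Its tape is a nonempty finite word, and its head starts on the first cell. From the last cell, the head can append a new cell, or delete the last cell and move left. By routine modifications we may assume two more properties.

- $M$ halts only in one fixed *final* configuration, which has a single cell. We regard this configuration as its own successor.
- Between any two steps that append a cell, the head visits the first cell.

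Let $\ell_g$ be the tape length in configuration number $g$ of a run. Appending cell $j+1$ takes at least $j$ steps, counted from the start or from the previous appending step. Hence $\ell_g\le\ell_0+\sqrt{2g}$.

**Lemma 3.5.** *There are a program $C$, an integer $Q$ and an admissible polynomial $y_{\rm fin}$ with the following property. From an input of $M$ one can compute $y^{(0)}$ such that the sequence $y^{(n+1)}=C\,\widehat{y^{(n)}}$ satisfies:*

1. *Every $y^{(n)}$ is admissible, and $1+\deg y^{(n)}\le Q(\ell_0+\sqrt n+3)$.*
2. *If $n=0$ or $n$ is odd, then $e(y^{(n)})=0$.*
3. *If configuration $g$ is not final, then $e(y^{(2g+2)})=1$.*
4. *If configuration $g$ is final, then $y^{(2g+2)}=y_{\rm fin}$, $\;e(y_{\rm fin})=-1$, and $1+\deg y^{(n)}\le4Q$ for all $n>2g$.*

**Proof.** The *symbol* of a cell records its letter, whether the cell is first, whether it is last, and the state if the head is there. The *pattern* at cell $i$ consists of the symbols of cell $i$ and of its neighbours. The symbol of cell $i$ tells which neighbours exist.

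The pattern at $i$ *produces* the next symbol of cell $i$, unless that cell is deleted. If cell $i+1$ is being appended, the pattern also produces the symbol of that cell. These two symbols differ, since only one is marked as last. Each cell of the next configuration is produced exactly once.

That a pattern $\rho$ occurs at $i$ is a conjunction of three conditions
$$\text{“cell } i+d_j\text{ has symbol }a_j\text{”},\qquad j=1,2,3,\quad d_j\in\{-1,0,1\}.$$
In place of a missing neighbour, we repeat the condition on cell $i$.

We build a graph with three vertices $a^1,a^2,a^3$ for each symbol $a$, vertices $\rho^1,\dots,\rho^{\max(\alpha,\beta)}$ for each pattern $\rho$, and one more vertex $o$. For each pattern $\rho$ we add the following edges.

- For $j=1,2,3$, an edge with shift $-d_j$ leads from the $j$-th copy of $a_j$ to every copy of $\rho$.
- If $\rho$ at $i$ produces the symbol $b$ at $i+d$, edges with shift $d$ lead from each of $\rho^1,\rho^2,\rho^3$ to each of $b^1,b^2,b^3$.
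- If $\rho$ is a pattern at the first cell, edges with shift $-1$ lead to $o$. They start at $\rho^1,\dots,\rho^\beta$ if $\rho$ is the pattern of the final configuration, and at $\rho^1,\dots,\rho^\alpha$ otherwise.

There are no loops or parallel edges. Number the vertices, and define $Q$, $\pi$ and $C$ as in (6).

Let $N_{2g}$ consist of all nodes $(a^j,i)$ such that cell $i$ has symbol $a$ in configuration $g$. Let $N_{2g+1}$ consist of all nodes $(\rho^j,i)$ such that $\rho$ is the pattern at $i$ in that configuration. Put $y^{(0)}=3\chi_{N_0}$.

The set $N_{2g}$ feeds only pattern nodes. It feeds $(\rho^j,i)$ once for each of the three conditions of $\rho$ that holds at $i$. So no node is fed more than three times, and the nodes fed three times form $N_{2g+1}$.

The set $N_{2g+1}$ feeds each node of $N_{2g+2}$ exactly three times. The only other node that it feeds is $(o,0)$. That node is fed $\beta$ times if configuration $g$ is final and $\alpha$ times otherwise. Its position precedes all positions of $N_{2g+2}$.

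Lemma 3.4 now gives, by induction, that every $y^{(n)}$ is admissible with $\widehat{y^{(n)}}=\chi_{N_n}$ and with the stated value of $e$. It also gives $1+\deg y^{(n)}\le Q(\ell_g+3)$ for $n\in\{2g+1,2g+2\}$. The degree bound for $n=0$ is immediate. If configuration $g$ is final, then $\ell_g=1$ and $N_{2g+1}$ does not depend on $g$ or on the input. We take $y_{\rm fin}=C\chi_{N_{2g+1}}$. ∎

### 3.4 The Reachability Problem

While $M$ runs, the queue grows faster than the tape. After $M$ halts, the queue shrinks. It then passes through a length that we can fix in advance.

**Theorem 3.6.** *There is a rational point $p_*$ such that the set of rational points from which $p_*$ is reachable under $F$ is complete. More precisely, from an input $I$ of $M$ one can compute a rational point $p_I$ with the following properties.*

1. *If $M$ does not halt on $I$, the orbit of $p_I$ stays in $(0,1-\delta)\times(0,\delta)$ and avoids $p_*$.*
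2. *If $M$ halts on $I$, an initial part of the orbit lies in $(0,1)\times(0,\delta)$, contains a point with $x\ge1-\delta$, and is followed by $p_*$.*

**Proof.** Take $C$, $Q$ and $y_{\rm fin}$ from Lemma 3.5, and then $K$ and $L_{\min}$ from Lemma 3.3. Fix a multiple $L_*$ of $\mu$ with $L_*\ge\max(L_{\min},4kQ)$, and put $p_*=p(y_{\rm fin},L_*)$.

Given $I$, compute $y^{(0)}$ and a multiple $L_0$ of $\mu$ such that
$$Kt^{L_0}<t^{L_*},\qquad L_0\ge kQ(\ell_0+3)+(kQ)^2 .$$
In particular, $L_0>L_*$. Put $p_I=p(y^{(0)},L_0)$ and $L_{n+1}=L_n+e(y^{(n)})\mu$.

Suppose that $\beta$ occurs in none of $y^{(0)},\dots,y^{(n)}$. Since $kQ\sqrt n\le(kQ)^2+\lfloor n/2\rfloor$, Lemma 3.5 gives
$$L_{n+1}=L_0+\mu\lfloor n/2\rfloor\ge kQ(\ell_0+\sqrt n+3)\ge k(1+\deg y^{(n)}).$$
By Lemma 3.3, the orbit passes from $p(y^{(n)},L_n)$ to $p(y^{(n+1)},L_{n+1})$.

If $M$ does not halt, this holds for every $n$. The orbit then stays in $(0,1-\delta)\times(0,\delta)$. It avoids $p_*$, because all its points satisfy $z\le Kct^{L_0}<ct^{L_*}$.

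If $M$ halts, let $n_0$ be the first index such that $\beta$ occurs in $y^{(n_0)}$. The orbit reaches $p(y_{\rm fin},L_{n_0})$, and $L_{n_0}$ is a multiple of $\mu$ greater than $L_*$. For all $j\ge0$ we have
$$y^{(n_0+2j)}=y_{\rm fin},\qquad L_{n_0+2j}=L_{n_0}-j\mu .$$
For $n\ge n_0$ we have $k(1+\deg y^{(n)})\le 4kQ\le L_*$. So Lemma 3.3 continues to apply as long as $L_{n+1}\ge L_*$, and the orbit reaches $p_*$. During pass $n_0$ it visits a point with $x\ge1-\delta$.

Reachability is recursively enumerable by exact simulation. Completeness follows from the choice of $M$. ∎

## 4 A Multi-Linear System with One Inner Cycle

We now turn the two pieces of $F$ into two tours. Let
$$D_0=(0,\tfrac12)\times(0,\delta),\qquad D_1=[\tfrac12,1-\delta)\times(0,\delta),\qquad D_2=[1-\delta,1)\times(0,\delta).$$
Definition 2.2 requires at least two passes through the inner cycle in each round. We therefore let the tours compute
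$$H_0=F_0\ \text{ on }D_0,\qquad H_1(x,z)=\Big(\frac{2x+z-1}4,\frac z{32}\Big)\ \text{ on }D_1 .$$
On $D_1$ we have $0<2x+z-1<1$. So for $p\in D_1$,

$$
H_1(p)\in D_0,\qquad H_0H_1(p)\in D_0,\qquad H_0H_0H_1(p)=F(p). \tag{7}
$$

The system has coordinates $(s,w,x,z)$. The coordinate $s$ measures progress along a tour. The coordinate $w$ keeps the tours apart, which is needed because the images of $H_0$ and $H_1$ overlap.

Each row of Table 1 describes a *prism*. It consists of the points passed when moving from the base, along the vector, up to the end hyperplane. The base belongs to the prism. The *end*, which is the set of arrival points, does not. In each row the vector is transversal to the base, and the travel time is a positive affine function on the base. Hence each prism is a bounded polyhedron.

| Prism | Base | Vector | End hyperplane |
|---|---|---|---|
| $A_1$ | $\{0\}\times(0,1)\times D_0$ | $(1,0,0,1)$ | $4s-3z=0$ |
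| $A_2$ | end of $A_1$ | $(1,0,0,0)$ | $s+x=3$ |
| $A_3$ | end of $A_2$ | $(1,0,1,0)$ | $s=3$ |
| $A_1'$ | $\{0\}\times(0,1)\times D_1$ | $(1,0,0,-1)$ | $s-31z=0$ |
| $A_2'$ | end of $A_1'$ | $(1,1,0,0)$ | $4s+2x-32z=11$ |
| $A_3'$ | end of $A_2'$ | $(1,0,-1,0)$ | $s=3$ |
| $R_1$ | $\{3\}\times(0,4)\times(0,1)^2$ | $(1,-1,0,0)$ | $w=0$ |
| $R_2$ | end of $R_1$ | $(-1,-1,0,0)$ | $s=0$ |
| $R_3$ | end of $R_2$ | $(-1,1,0,0)$ | $w=0$ |
| $R_4$ | end of $R_3$ | $(7,1,0,0)$ | $s=0$ |
| $E_1$ | $\{0\}\times(0,1)\times D_2$ | $(0,0,1,0)$ | $x=1$ |
| $E_2$ | end of $E_1$ | $(0,0,0,1)$ | $z=1$ |
| $E_3$ | end of $E_2$ | $(0,1,0,0)$ | $w=1$ |

*Table 1: The regions of the system $\mathcal H$ with nonzero velocity.*

Put $\sigma=A_1A_2A_3R_1R_2R_3R_4$ and $\sigma'=A_1'A_2'A_3'R_1R_2R_3R_4$. Both sequences are simple.

**Lemma 4.1.** *The thirteen prisms are pairwise disjoint. The motion from a point $(0,w,p)$ with $0<w<1$ is as follows.*

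1. *If $p\in D_0$, it follows $\sigma$ to a point $(0,w',H_0(p))$ with $0<w'<1$.*
2. *If $p\in D_1$, it follows $\sigma'$ to a point $(0,w',H_1(p))$ with $0<w'<1$.*
3. *If $p\in D_2$, it follows $E_1E_2E_3$ to $(0,1,1,1)$.*

**Proof.** Let $p=(x,z)$. For $p\in D_0$, the arrival points in $A_1,A_2,A_3$ are
$$(3z,\,w,\,x,\,4z),\qquad(3-x,\,w,\,x,\,4z),\qquad(3,\,w,\,2x,\,4z).$$
For $p\in D_1$, put $\theta=(2x+1-z)/4\in(0,\frac34)$ and $\bar w=w+3-\theta-\frac{31}{32}z\in(1,4)$. The arrival points in $A_1',A_2',A_3'$ are
$$\Big(\tfrac{31}{32}z,\,w,\,x,\,\tfrac z{32}\Big),\qquad\Big(3-\theta,\,\bar w,\,x,\,\tfrac z{32}\Big),\qquad\Big(3,\,\bar w,\,x-\theta,\,\tfrac z{32}\Big),$$
and $x-\theta=(2x+z-1)/4$.

In both cases the motion arrives in the base of $R_1$. The prisms $R_1,\dots,R_4$ change only the first two coordinates:
$$(3,a)\to(3+a,0)\to(0,-3-a)\to(-3-a,0)\to\big(0,\tfrac{3+a}7\big),\qquad 0<a<4 .$$
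This proves statements 1 and 2. Statement 3 is immediate.

We turn to disjointness. The prisms $R_1,\dots,R_4$ lie in the disjoint sets
$$\{s\ge3,w>0\},\quad\{s>0,w\le0\},\quad\{s\le0,w<0\},\quad\{s<0,w\ge0\},$$
and the other nine lie in $\{0\le s<3,\ w>0\}$. The prisms $E_i$ are disjoint from each other and lie in $\{s=0,\ x\ge1-\delta\}$, which no $A_i$ or $A_i'$ meets.

For $s\le2$, the prisms $A_i$ have $x<1/2$ and the prisms $A_i'$ have $x\ge1/2$. For $s>2$, the former have $w<1$ and the latter have $w>1$. So the two triples are disjoint from each other.

Within each triple, the first prism has $s<1$ and the third has $s>2$. Two consecutive prisms are separated by the end hyperplane of the earlier one, because the left side of its equation increases along both vectors. ∎

We partition the rest of $\mathbb R^4$ into finitely many polyhedra and give them the vector zero. This defines the multi-linear system $\mathcal H$. The ends of different prisms are disjoint, so no two regions drive towards a common boundary. Every tour takes at least three time units, so every point has a trajectory defined for all time.

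**Theorem 4.2.** *The 4-dimensional multi-linear system $\mathcal H$ has the following properties.*

1. *Every trajectory either comes to rest, or is from some point on an infinite hypercycle with signature $(\sigma'\sigma^\star)^\star$.*
2. *The set of rational points from which $(0,1,1,1)$ is reachable is complete, and hence undecidable.*
3. *It is undecidable whether the trajectory from a given rational point stays in the hypercycle forever.*

**Proof.** A trajectory that meets some $E_i$ comes to rest at $(0,1,1,1)$. A trajectory in any other prism proceeds to the end of $R_4$. There it enters $A_1$, $A_1'$ or $E_1$, or comes to rest. So a trajectory that never comes to rest consists, after a finite prefix, of tours $\sigma$ and $\sigma'$. By (7), each $\sigma'$ is followed by at least two copies of $\sigma$. The tour $\sigma$ doubles a positive $x$, so it cannot repeat forever. This proves statement 1.

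Given an input $I$ of $M$, start at $(0,\frac12,p_I)$ with $p_I$ from Theorem 3.6. By Lemma 4.1 and (7), one tour $\sigma$ applies $F$ to a point of $D_0$, and the tours $\sigma'\sigma\sigma$ apply $F$ to a point of $D_1$.

If $M$ does not halt, the orbit of $p_I$ stays in $D_0\cup D_1$. The trajectory then makes tours forever and does not reach $(0,1,1,1)$. If $M$ halts, the orbit stays in $D_0\cup D_1$ until it enters $D_2$. The trajectory then comes to rest at $(0,1,1,1)$. Reachability of this point is recursively enumerable by exact simulation, so statements 2 and 3 follow. ∎

## 5 Conclusions

Two affine pieces in the plane, with coefficients as small as those of $F$, suffice for universal computation. In the language of programs, Theorem 3.6 shows that halting on a given rational input is undecidable for the loop
$$\textbf{while } x<1-2^{-24}\textbf{ do }(x,z):=F(x,z),$$
which has two variables and one conditional. In contrast, termination from all real inputs is decidable for two-variable linear constraint loops with a single path [8].

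For multi-linear systems, even the simplest hypercycle admits no general infinity test in dimension four. This does not conflict with the algorithm of [14], which concerns dimension three and assumes that successive passes through a cycle meet each face in collinear points. Our inner cycle multiplies $x$ by 2 and $z$ by 4, so it violates that assumption.

The case of one inner cycle in dimension three remains unresolved here. We used the extra coordinate to separate the overlapping images of the two pieces. The natural next question is therefore whether an injective, orientation-preserving planar map with two convex pieces can simulate a Turing machine.
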